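# Pairwise Bode Integrals Determine the Limits of Frequency-Dependent Switching Control up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller that must meet many frequency-dependent specifications suffers the waterbed effect for all of them at once. A switching controller can adapt to the spectrum of the disturbance, and we ask which waterbed constraints then remain. We consider known linear plants with a regular quadratic cost and a causally measured disturbance, and measure performance against the noncausal optimum. For any family of scalar frequency weights with values in $[1,\kappa]$, the best gain over all causal controllers is given by the Bode–Poisson integral of the worst *pair* of weights, up to plant-dependent constants and a power of $\log\kappa$. The loss does not depend on the number of weights, which may be uncountable, or on their regularity. For the discrete-time sensitivity problem of a unit delay, the loss is $O(\log\log\kappa)$. As a consequence, we obtain the exact attenuation exponent for every family of candidate frequency bands. The controllers are infinite-dimensional, and no efficient implementation is claimed.

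## I. Introduction

The integral formulas of Bode [1] and of Freudenberg and Looze [2] say that linear feedback pays for attenuation in one frequency range with amplification in another. The generalized KYP lemma [3] lets a designer make this trade when the band of the disturbance is known. For a single frequency-weighted specification, nonlinear and time-varying controllers do no better than linear ones [4], and a waterbed effect also holds for nonlinear plants [5].

The situation changes when the band is unknown. Zhang, Heiland, Benner and Du [6] propose to switch at runtime among controllers designed for different bands, so that the loop inherits the in-band performance of whichever band dominates. Their conditions are sufficient, concern a finite controller bank, and leave signal-dependent residues in the bounds. Their proposal raises a more basic question: what takes the place of Bode's integral when the controller may adapt to the spectrum?

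Existing answers restrict the complexity of the disturbance model. Adaptive regulators treat a bounded number of tones or narrow bands [7], [8]. Predictors are available for a known spectral gap [9] and for unknown shift-invariant subspaces of bounded dimension [10]. The closest ideas come from estimation. Cai and Low [11] and Juditsky and Nemirovski [12] estimate one linear functional over a finite union of convex sets by solving problems for pairs of sets. Their bounds, like the sequential bounds of [13], lose a factor that grows with the logarithm of the number of candidates. Such a factor is fatal for as simple a class as all disturbances of a given total bandwidth. Pairs also govern blind multiband sampling, which requires twice the Landau rate [14], but there the reconstruction is not causal.

In this paper, we show that the constraints that remain are the Bode–Poisson integrals of pairs of specifications, however many specifications there are. This holds for scalar frequency weights and the plants of Section II, up to a power of the logarithm of the dynamic range of the weights. It gives the exact exponent at which the excess cost decays as the dominance degree of [6] tends to one. In particular, the noncausal optimum can be approached on disturbances of any given finite total bandwidth, however that bandwidth is scattered.

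The controller never identifies the band. It lifts the transform $F$ of the disturbance to $(1,F,\dots,F^k)$, performs a spectral factorization, and switches among $k$ estimates read from the factor. Certain volumes formed from the factor are monotone in time, and their growth pays for the estimation errors. The lifting and the choice of weights are inspired by the interpolation step of list decoding [15], [16].

Section II states the problem. Section III introduces the volume functions and the switching logic and proves the main results. Section IV gives an example, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm, and $\|\cdot\|$ is the $L_2$ or $\ell_2$ norm. Matrices of size $k+1$ are indexed by $0,\dots,k$. The matrix of $i\times i$ minors of $M$ is $\wedge^iM$, and $\mathbf e_i$ is the basis vector of the exterior power that corresponds to $\{0,\dots,i-1\}$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the plant.

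## II. Preliminaries and Problem Statements

### A. Frequency-dominated signals and frequency-dependent specifications

Disturbances are real, square integrable, and zero for $t<0$. The Fourier transform of $d$ is $\mathcal D$.

**Definition 1 (Dominance Degree [6]).** A *band* is a measurable set $\Omega=-\Omega$ of positive measure. Its *dominance degree* for $d\ne0$ is $\alpha(\Omega)=\int_\Omega|\mathcal D|^2d\omega\big/\int_{\mathbb R}|\mathcal D|^2d\omega$.

**Definition 2 (Specification Family).** A *specification family* is a nonempty set $\mathcal W$ of even measurable functions $w:\mathbb R\to[1,\kappa]$. We write

$$\|d\|_w^2=\frac1{2\pi}\int w^2|\mathcal D|^2d\omega,\qquad \Lambda=1+\log\kappa .$$

### B. Revisit of quadratic control and the Poisson integral

Consider the plant

$$\dot x=Ax+B_1d+B_2u,\qquad z=Cx+D_1d+D_2u,\qquad x(0)=0. \tag{1}$$

We assume that $(A,B_2)$ is stabilizable, that $R=D_2^TD_2>0$, and that $\begin{bmatrix}A-\jmath\omega I&B_2\\C&D_2\end{bmatrix}$ has full column rank for all real $\omega$.

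A *controller* is any causal map $d\mapsto u$ for which $x,u\in L_2$. It therefore sees the past and present of $d$. When $B_1$ has full column rank, this information is contained in $x$ and $\dot x$, which the switching law of [6] also uses.

Let $X$ be the stabilizing solution of the linear-quadratic Riccati equation of (1). Put $K_c=-R^{-1}(B_2^TX+D_2^TC)$, $A_c=A+B_2K_c$, $C_c=C+D_2K_c$, and

$$H(\theta)=R^{-1/2}B_2^Te^{A_c^T\theta}(XB_1+C_c^TD_1).$$

Let $J(d)$ be the least value of $\|z\|^2$ over square integrable trajectories on the whole time axis, with $d$ known in advance. As in regret-optimal control [17], we study the *excess cost* $\mathcal E(d)=\|z\|^2-J(d)$.

**Lemma 1.** With $v=R^{1/2}(u-K_cx)+R^{-1/2}D_2^TD_1d$,

$$\mathcal E(d)=\int_{\mathbb R}\Big|v(t)+\int_0^\infty H(\theta)d(t+\theta)\,d\theta\Big|^2dt. \tag{2}$$

*Proof.* Write $z=T_1d+T_2R^{1/2}(u-K_cx)$, where $T_1=(A_c,B_1,C_c,D_1)$ and $T_2=(A_c,B_2,C_c,D_2)R^{-1/2}$. The standard identities $A_c^TX+XA_c+C_c^TC_c=0$ and $D_2^TC_c=-B_2^TX$ [18] give, on the imaginary axis, $T_2^*T_2=I$ and

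$$T_2^*T_1=R^{-1/2}\big[D_2^TD_1+B_2^T(-\jmath\omega I-A_c^T)^{-1}(XB_1+C_c^TD_1)\big].$$

Split $z$ along the range of $T_2$ and its orthogonal complement. The second part does not depend on $u$. The first has energy (2), which a noncausal $v$ makes zero. ∎

If $H\equiv0$, there is no waterbed effect. We assume $H\not\equiv0$ and write

$$H(\theta)=\sum_{\zeta\in Z}\sum_{l<m_\zeta}H_{\zeta,l}\,\theta^le^{-\zeta\theta},\qquad H_{\zeta,m_\zeta-1}\ne0,\qquad m=\max_\zeta m_\zeta .$$

The finite set $Z$ lies in the open right half-plane, and $m=1$ if $A_c$ is diagonalizable. The Poisson measure of $\zeta$ is

$$\mu_\zeta(d\omega)=\frac{\operatorname{Re}\zeta\,d\omega}{\pi|\jmath\omega-\zeta|^2}.$$

**Definition 3 (Pair Index).** The *pair index* of $\mathcal W$ is

$$\rho=\max_{\zeta\in Z}\ \sup_{w,w'\in\mathcal W}\ \exp\Big(-\int\log\min(w,w')\,d\mu_\zeta\Big)\le1. \tag{3}$$

For one weight, this is the classical Poisson bound. A linear time-invariant (LTI) controller faces the same expression with the essential infimum of *all* the weights in place of $\min(w,w')$.

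We use the Smirnov class $N^+$ of the right half-plane, an algebra that contains $H_\infty$ and $(s+1)H_2$.

**Lemma 2 ([19], [20]).**

(a) A vector or matrix $G$ with entries in $N^+$ satisfies $\log|G(\zeta)|\le\int\log|G|\,d\mu_\zeta$.

(b) Let $E$ be a square matrix function on the axis with $\log|E|,\ \log|E^{-1}|\in L_1(\mu_1)$. Then $E^*E=G^*G$ for an *outer factor* $G$, meaning that $G$ and $G^{-1}$ have entries in $N^+$. It is unique up to a constant unitary left factor, and $\log|\det G(\zeta)|=\int\log|\det E|\,d\mu_\zeta$.

Part (b) is the Wiener–Masani theorem, applied after dividing $E$ by a scalar outer function.

### C. Problem statement

**(P.1)** Given $\mathcal W$, determine the infimum $\gamma_*$ of the numbers $\gamma$ for which one controller satisfies

$$\mathcal E(d)\le\gamma^2\|d\|_w^2\qquad\text{for all }d\text{ and all }w\in\mathcal W.$$

**(P.2)** Given a nonempty family $\mathcal O$ of bands and $0<\varepsilon<1$, determine

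$$\mathsf e(\varepsilon)=\inf_{\text{controllers}}\ \sup\Big\{\frac{\mathcal E(d)}{\|d\|^2}:\ \alpha(\Omega)\ge1-\varepsilon\text{ for some }\Omega\in\mathcal O\Big\}.$$

## III. Frequency-Dependent Switching Control

### A. Frequency-dependent volume functions

By (2), the controller must estimate $g_\zeta(t)=\int_0^\infty e^{-\zeta\theta}f(t+\theta)\,d\theta$ for each scalar component $f$ of $d$. Fix $\zeta_0\in Z$ and $\zeta$ with $|\zeta-\zeta_0|\le\operatorname{Re}\zeta_0/(2\Lambda)$. Harnack's inequality gives $d\mu_\zeta/d\mu_{\zeta_0}=1+O(1/\Lambda)$ and $\mu_\zeta\lesssim\mu_1$.

Put $S(s)=e^{-s}$ and $r=S(\zeta)$. For integers $n$, define

$$F_n(s)=\frac{s+1}{\sqrt2}\int_0^\infty e^{-s\theta}f(n+\theta)\,d\theta,\qquad y_n=F_n(\zeta)=\frac{\zeta+1}{\sqrt2}\,g_\zeta(n).$$

For $n\ge0$, put $\Pi_n=F_n-SF_{n+1}$ and $P_n=F_0-S^nF_n$. These functions lie in $N^+$, and $P_n$ depends only on $f$ before time $n$.

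Call $f$ *admissible* if $\|f\|_w\le1$ for some $w\in\mathcal W$. Since $\|f\|_w^2=\int w^2|F_0|^2d\mu_1$, we then have

$$\int\log(1+w|F_0|)\,d\mu_\zeta\lesssim1. \tag{4}$$

We first compress the family into one function. In $L_2(\mathbb R\times[0,\log\kappa],\,\mu_{\zeta_0}\times d\lambda)$, let $p_w$ be the indicator of $\{\lambda<\log w(\omega)\}$. Then

$$\langle p_w,p_{w'}\rangle=\int\log\min(w,w')\,d\mu_{\zeta_0}\ge\log(1/\rho).$$

Let $p$ be the element of least norm in the closed convex hull of the $p_w$. It satisfies $0\le p\le1$, $\langle p,p\rangle\ge\log(1/\rho)$ and $\langle p,p_w\rangle\ge\langle p,p\rangle$. Hence

$$2\langle p,p_w\rangle-\langle p,p\rangle\ge\log(1/\rho)\qquad\text{for every }w\in\mathcal W. \tag{5}$$

For an integer $k\ge1$, define

$$c_l(\omega)=\exp\int_0^{\log\kappa}\min\{l,kp(\omega,\lambda)\}\,d\lambda,\qquad Q=\operatorname{diag}(c_0,\dots,c_k).$$

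Note that $1\le c_{l+1}/c_l\le\kappa$. Let $U(y)$ be the lower triangular matrix with entries $\binom l{l'}y^{l-l'}$, and let $\Delta(a)=\operatorname{diag}(1,a,\dots,a^k)$. Then

$$U(y)U(y')=U(y+y'),\qquad \Delta(a)U(y)=U(ay)\Delta(a).$$

Let $G_n$ be the outer factor of $E_n=QU(P_n)\Delta(S^n)$, normalized so that $L_n=G_n(\zeta)$ is lower triangular with positive diagonal. The matrix $L_n$ is known at time $n$, and $\det L_n$ does not depend on $n$.

**Definition 4 (Frequency-Dependent Volume Functions).** The *observed volume* is $V_{n,i}=\prod_{l<i}L_n(l,l)$. The *true volume* is $|\xi_{n,i}|$, where $\xi_{n,i}=\wedge^i\big(L_nU(y_n)\big)\mathbf e_i$. For $1\le i\le k$, the *estimate* and *radius* of mode $i$ are

$$\hat y_{n,i}=-\frac{L_n(i,i-1)}{i\,L_n(i,i)},\qquad h_{n,i}=\frac{L_n(i-1,i-1)}{L_n(i,i)}.$$

**Proposition 1.** There is $\bar\rho=K\rho$, with $K\ge1$ depending only on the plant, such that every admissible $f$ has the following properties.

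1. If $f'$ is admissible and agrees with $f$ before time $n\ge0$, then $|y_n(f)-y_n(f')|\le\bar\rho$.

2. For all $n\ge0$ and $k\ge1$,
$$\log L_n(0,0)-\frac{\log\det L_n}{k+1}\le\frac k2\log\bar\rho+\log\kappa. \tag{6}$$

3. For each mode $i$,
$$\sum_{n\ge1}\min\Big\{1,\frac{|y_n-\hat y_{n,i}|^2}{h_{n,i}^2}\Big\}\lesssim k^2\Lambda. \tag{7}$$

**Proof.** 1) Let $w,w'$ be weights for which $f,f'$ are admissible. On the axis,

$$|F_n-F_n'|=|F_0-F_0'|\le\frac{w|F_0|+w'|F_0'|}{\min(w,w')}.$$

Apply Lemma 2(a) and (4). Replacing $\mu_\zeta$ by $\mu_{\zeta_0}$ changes the integral of $\log\min(w,w')$ by $O(1)$.

2) The $\mathbf e_i$ component of $\xi_{n,i}$ is $V_{n,i}$. Since $E_nU(F_n)=QU(F_0)\Delta(S^n)$, Lemma 2(a) applied to $\wedge^i(G_nU(F_n))\mathbf e_i$ gives

$$\log V_{n,i}\le\log|\xi_{n,i}|\le\int\log\big|\wedge^i\big(QU(F_0)\big)\mathbf e_i\big|\,d\mu_\zeta. \tag{8}$$

For $i=1$, the last vector has entries $c_lF_0^l$. From $\min\{l,kp\}-lp_w\le kp(1-p_w)$ we get

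$$c_l|F_0|^l\le(1+w|F_0|)^k\exp\Big(k\int p(1-p_w)\,d\lambda\Big).$$

Thus $\log L_n(0,0)\le k\langle p,1-p_w\rangle+O(k)$. Here, as below, the change from $\mu_\zeta$ to $\mu_{\zeta_0}$ alters each inner product by $O(1)$. Next,

$$\frac1{k+1}\sum_{l=0}^k\min\{l,kp\}\ge kp-\frac{kp^2}2-1,$$

so Lemma 2(b) gives

$$\frac{\log\det L_n}{k+1}\ge k\langle p,1\rangle-\frac k2\langle p,p\rangle-\log\kappa-O(k).$$

Subtracting and using (5) proves (6).

3) Since $E_{n+1}=E_nU(\Pi_n)\Delta(S)$, the matrix $\Theta=G_nU(\Pi_n)\Delta(S)G_{n+1}^{-1}$ is unitary on the axis. Every diagonal entry of $\wedge^i\Delta(S)$ is a power of $S$ with exponent at least $i(i-1)/2$. Hence

$$\mathcal K_i=S^{-i(i-1)/2}\wedge^i\Theta$$

has entries in $N^+$ and is unitary on the axis. By Lemma 2(a),

$$|\mathcal K_i(\zeta)|\le1,\qquad 0\le i\le k+1. \tag{9}$$

Fix $1\le i\le k$ and drop it from the notation. The product of the two largest singular values of $\wedge^i\Theta(\zeta)$ is $|\wedge^{i-1}\Theta(\zeta)|\,|\wedge^{i+1}\Theta(\zeta)|$. By (9), the two largest singular values of $\mathcal K=\mathcal K_i(\zeta)$ therefore have product at most $|r|$. Their squares are thus at most $1$ and $|r|$.

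If $a,a'$ are unit vectors and $\chi=|a^*a'|$, then $aa^*+a'a'^*$ has leading eigenvalues $1\pm\chi$. Consequently,

$$|\mathcal Ka|^2+|\mathcal Ka'|^2\le2-(1-|r|)(1-\chi). \tag{10}$$

From $y_n=\Pi_n(\zeta)+ry_{n+1}$ we obtain $\Theta(\zeta)L_{n+1}U(y_{n+1})=L_nU(y_n)\Delta(r)$, and hence $\mathcal K\xi_{n+1}=\xi_n$. Triangularity gives $\mathbf e^*\mathcal K\mathbf e=V_n/V_{n+1}$. Apply (10) to $\xi_{n+1}/|\xi_{n+1}|$ and $\mathbf e$, and use $1-b^2\le-2\log b$:

$$(1-|r|)\Big(1-\frac{V_{n+1}}{|\xi_{n+1}|}\Big)\le2\log\frac{|\xi_{n+1}|}{|\xi_n|}+2\log\frac{V_{n+1}}{V_n}. \tag{11}$$

The right sides telescope, with sum at most $4\sup_n\log(|\xi_n|/V_0)$. To bound this, note that $\log V_0=\int\sum_{l<i}\log c_l\,d\mu_\zeta$ and

$$|QU(F_0)Q^{-1}|\le\sqrt{k+1}\,(1+\kappa|F_0|)^k.$$

Now (8) and (4) give $\log(|\xi_n|/V_0)\lesssim k^2\Lambda$.

Finally, the component of $\xi_n$ with row set $\{0,\dots,i-2,i\}$ is $V_n\,i(y_n-\hat y_{n,i})/h_{n,i}$. Since $1-(1+b^2)^{-1/2}\ge\frac14\min\{1,b^2\}$, summing (11) proves (7). ∎

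**Remark 1.** The family enters the volume functions only through $p$. No candidates are counted or eliminated, which is why their number does not appear in the bounds.

### B. Frequency-dependent switching logic and system configuration

Take $k=\lceil\Lambda\rceil$. The controller has three layers.

*Switching law.* At each integer time $n\ge0$, select

$$\sigma(n)=\operatorname*{argmin}_{1\le i\le k}h_{n,i}, \tag{12}$$

taking the least index in case of a tie. Choose, by a fixed rule, an admissible signal $\tilde f$ with the observed past. The *basic estimate* is the projection of $\hat y_{n,\sigma(n)}$ onto the disc with center $y_n(\tilde f)$ and radius $\bar\rho$.

*Scale adaptation.* We remove the normalization by the usual doubling device. If the observed past is zero, which includes all $n\le0$, set $\hat y_n=0$ and $\nu(n)=-\infty$. Otherwise let $\nu(n)$ be the least integer $\nu$ such that the past of $2^{-\nu}f$ has an admissible continuation. It exists because $1\le w\le\kappa$. Let $\hat y_n$ be $2^{\nu(n)}$ times the basic estimate for $2^{-\nu(n)}f$.

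*Control input.* For $n\le t<n+1$, put

$$\hat g_\zeta(t)=\frac{\sqrt2\,e^{\zeta(t-n)}}{\zeta+1}\,\hat y_n-\int_n^te^{\zeta(t-\theta)}f(\theta)\,d\theta. \tag{13}$$

Do this for each component of $d$, and determine $u$ from

$$v(t)=-\operatorname{Re}\sum_{\zeta_0\in Z}\sum_{l<m_{\zeta_0}}H_{\zeta_0,l}\,\frac{(-1)^ll!}{2\pi\jmath}\oint\frac{\hat g_\zeta(t)\,d\zeta}{(\zeta-\zeta_0)^{l+1}}. \tag{14}$$

The circles have center $\zeta_0$ and radius $\operatorname{Re}\zeta_0/(2\Lambda)$. The same $Q$ and $\tilde f$ are used along each circle, so the integrand is a Borel function of $\zeta$.

**Theorem 1.** Let the plant (1) satisfy the assumptions of Section II-B, and let $\mathcal W$ be any specification family. Then the following statements are true.

(1) No controller beats the pair index by more than a constant: $\gamma_*\gtrsim\rho$.

(2) The controller (12)–(14) has finite $L_2$ gain from $d$ to $(x,u)$ and satisfies

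$$\mathcal E(d)\lesssim\Lambda^{2m+2}\rho^2\,\|d\|_w^2\qquad\text{for all }d\text{ and all }w\in\mathcal W.$$

Consequently,

$$\rho\ \lesssim\ \gamma_*\ \lesssim\ (1+\log\kappa)^{m+1}\rho .$$

(3) For any nonempty family $\mathcal O$ of bands, put

$$\beta=\min_{\zeta\in Z}\ \inf_{\Omega,\Omega'\in\mathcal O}\big(1-\mu_\zeta(\Omega\cup\Omega')\big).$$

Then, for $0<\varepsilon<1$,

$$\varepsilon^\beta\ \lesssim\ \mathsf e(\varepsilon)\ \lesssim\ \big(1+\log(1/\varepsilon)\big)^{2m+2}\varepsilon^\beta .$$

In particular, $\mathsf e(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\beta>0$.

**Proof of statement (1).** We use the standard two-signal argument of optimal recovery. Fix $w,w'\in\mathcal W$ and $\zeta\in Z$. Let $O$ be the outer function with $|O|=1/\min(w,w')$ and $O(1)>0$. Let $\mathbf b$ be a coordinate vector with $H_{\zeta,m_\zeta-1}\mathbf b\ne0$. The real signal $\delta$ with Laplace transform $O(s)\mathbf b/(s+1)$ vanishes for $t<0$.

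Write $\delta=d_1-d_2$, where $d_1$ and $-d_2$ are the parts of $\delta$ with spectrum in $\{w\le w'\}$ and $\{w>w'\}$. These two-sided signals agree for $t<0$, and $\|d_1\|_w^2+\|d_2\|_{w'}^2=\frac12$. Delete their common part before a time $-T$, with $T$ so large that both weighted norms stay below one. Take $-T$ as the initial time of the plant.

Any controller produces the same $v$ on $t<0$ for both signals. By (2),

$$\mathcal E(d_1)^{1/2}+\mathcal E(d_2)^{1/2}\ge\Big\|\int_0^\infty H(\theta-t)\delta(\theta)\,d\theta\Big\|_{L_2(t<0)}. \tag{15}$$

The function on the right lies in a fixed finite-dimensional space of exponential polynomials. Its coefficient of $(-t)^{m_\zeta-1}e^{\zeta t}$ is $H_{\zeta,m_\zeta-1}\mathbf b\,O(\zeta)/(\zeta+1)$. Its norm is therefore $\gtrsim|O(\zeta)|$, and the supremum of $|O(\zeta)|$ over $w,w',\zeta$ is $\rho$.

**Proof of statement (2).** First let $f$ be admissible, and write $h=h_{n,\sigma(n)}$. Since $L_n(l,l)\le L_n(0,0)h^{-l}$, the left side of (6) is at least $\frac k2\log h$. Hence $h\le\bar\rho\,\kappa^{2/k}\le e^2\bar\rho$.

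By part 1) of Proposition 1, $y_n$ lies in the projection disc. The error of the basic estimate is therefore at most $\min\{2\bar\rho,|y_n-\hat y_{n,\sigma(n)}|\}$. Summing (7) over the $k$ modes bounds the $\ell_2$ norm of this error by a number $M\lesssim\Lambda^2\rho$.

Now let $f\ne0$ and $w\in\mathcal W$ be arbitrary. Let $\nu_*$ be the least integer with $\|f\|_w\le2^{\nu_*}$. The sequence $\nu(n)$ is nondecreasing and at most $\nu_*$. Cut the integers up to a large horizon into maximal runs of constant $\nu(n)$, with right endpoints $n_0<\dots<n_q$. The first run has $\nu=-\infty$.

Put $\nu_a=\nu(n_a)$, $\nu_{q+1}=\nu_*$, $f^0=0$ and $f^{q+1}=f$. For $1\le a\le q$, choose $f^a$ that agrees with $f$ before $n_a$ and makes $2^{-\nu_a}f^a$ admissible.

On run $a\ge1$, the estimates $\hat y_n$ are $2^{\nu_a}$ times the basic estimates for $2^{-\nu_a}f^a$. Their $\ell_2$ distance from $y_n(f^a)$ is at most $2^{\nu_a}M$. On the first run this distance is zero. Moreover, $f^a$ and $f^{a+1}$ agree before $n_a$, and both become admissible after division by $2^{\nu_{a+1}}$. So

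$$|y_n(f^{a+1})-y_n(f^a)|\le|r|^{n_a-n}\,2^{\nu_{a+1}}\bar\rho,\qquad n\le n_a .$$

Telescope from $f^a$ to $f$, sum the geometric series in $2^{\nu_a}$, and let the horizon grow. This gives

$$\|\hat y-y\|_{\ell_2(\mathbb Z)}\lesssim(M+\rho)\|f\|_w. \tag{16}$$

The true $g_\zeta$ satisfies (13) with $y_n$ in place of $\hat y_n$. Hence $\|\hat g_\zeta-g_\zeta\|\lesssim\Lambda^2\rho\|f\|_w$, uniformly on the circles. By Cauchy's formula, (14) with $g_\zeta$ in place of $\hat g_\zeta$ makes (2) vanish. Minkowski's inequality for the contour integrals costs a factor $O(\Lambda^{m-1})$. Summing over the components of $d$ proves the bound on $\mathcal E$.

It follows from (2) that $d\mapsto v$ has finite gain. Since $A_c$ is Hurwitz, so does $d\mapsto(x,u)$.

**Proof of statement (3).** For $\Omega\in\mathcal O$, let $w_\Omega$ equal $1$ on $\Omega$ and $\varepsilon^{-1/2}$ elsewhere. This family has $\rho^2=\varepsilon^\beta$. If $\alpha(\Omega)\ge1-\varepsilon$, then $\|d\|_{w_\Omega}^2\le2\|d\|^2$, so statement (2) gives the upper bound.

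For the lower bound, take $d_1,d_2$ from the proof of statement (1). Each has norm at most $1$, and norm at most $\sqrt\varepsilon$ outside its own band. Add to each a signal of norm $3$ that starts very late and has norm at most $\sqrt\varepsilon$ outside that band. Such a signal is obtained by truncating and delaying an in-band signal.

The sums have norms in $[2,4]$ and out-of-band norms at most $2\sqrt\varepsilon$, so their dominance degrees are at least $1-\varepsilon$. Since $H$ decays exponentially, the additions change the right side of (15) arbitrarily little. ∎

**Remark 2.** The theorem also applies to the full cost. Suppose that any two of the specifications $\|z\|\le\gamma\|d\|_w$, $w\in\mathcal W$, can be met by some controller, for instance an LTI one. Then $J(d)\le\gamma^2\|d\|_w^2$ for every $w$, and statement (1) applied to each pair gives $\rho\lesssim\gamma$. By statement (2), one controller meets all the specifications with $\gamma$ replaced by $O(\Lambda^{m+1}\gamma)$.

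**Remark 3.** Switching occurs only at integer times, so there is no sliding motion. The modes, however, are nonlinear estimators with unbounded memory, rather than the static gains of [6]. Each step requires a spectral factorization and the choice of a continuation. The theorem identifies what is achievable and says nothing about computational cost.

### C. A doubly logarithmic loss for Bode's sensitivity integral

Consider the scalar discrete-time loop $z(n)=d(n)-u(n)$, where $u(n)$ depends on $d(0),\dots,d(n-1)$, or equivalently on the past outputs. This is the sensitivity problem of a unit delay. Weights are now even functions on the unit circle with values in $[1,\kappa]$. Let $\gamma_*$ be the infimum of the $\gamma$ for which one controller satisfies $\|z\|\le\gamma\|d\|_w$ for all $d$ and all $w\in\mathcal W$, and put

$$\rho=\sup_{w,w'\in\mathcal W}\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log\min(w,w')\,d\omega\Big).$$

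**Theorem 2.** For this loop and every specification family,

$$\rho/\sqrt2\ \le\ \gamma_*\ \le\ K_0\log(2+2\log\kappa)\,\rho,$$

where $K_0$ is an absolute constant.

**Proof.** For the lower bound, split the outer function of modulus $1/\min(w,w')$ as before. Now $\|d_1\|_w^2+\|d_2\|_{w'}^2=1$, and the two signals first differ by the exponential in the definition of $\rho$. The two errors at that instant add up to at least this difference. Truncation changes the norms arbitrarily little, so $\sqrt2\,\gamma_*\ge\rho$.

For the upper bound, use Section III-A with $f=d$, $S=(1-s)/(1+s)$, $\zeta=\zeta_0=1$ and $F_n=\sum_{l\ge0}f(n+l)S^l$. The map $S$ carries $\mu_1$ to normalized arc length. We have $r=0$ and $y_n=\Pi_n=f(n)$. Parts 1) and 2) of Proposition 1, inequality (9), and the argument for (16) hold unchanged. It suffices to predict admissible signals with $\ell_2$ error $M\lesssim\rho\log(2\Lambda)$. We do so by letting $k\to\infty$.

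*Step 1: a two-point inequality.* Since $r=0$, we have $\mathcal K_i(\zeta)=\xi_{n,i}\mathbf e_i^*/V_{n+1,i}$. Thus (9) gives

$$V_{n+1,i}\ge|\xi_{n,i}|\ge V_{n,i}. \tag{17}$$

Fix the past before $n$, and let $y,y'$ be the next values of two admissible continuations. Partition $Y=L_nU(y)$ and $Y'=L_nU(y')$ after $i$ rows and columns. Put $\Xi=Y_{21}Y_{11}^{-1}$, and define $\Xi'$ likewise. Then

$$|\xi_{n,i}|^2=V_{n,i}^2\det(I+\Xi^*\Xi),\qquad \Xi-\Xi'=Y'_{22}\,U_{21}(y-y')\,Y_{11}^{-1}.$$

Let $1\le b\le\min\{i,k+1-i\}$. By triangularity, the upper right $b\times b$ minor of $\Xi-\Xi'$ equals

$$\frac{V_{n,i+b}V_{n,i-b}}{V_{n,i}^2}\,(y-y')^{b^2}\det\Big[\binom{i+l}{i-b+l'}\Big]_{0\le l,l'<b}.$$

Removing row and column factors reduces the last determinant to a Vandermonde determinant. Its value is $\prod_{l,l'}\frac{i+l-l'}{b+l-l'}\ge(i/2b)^{b^2}$.

For square matrices, Fischer's inequality gives

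$$|\det(M_1-M_2)|^2\le\det(I+M_1^*M_1)\det(I+M_2^*M_2).$$

Also, $\det(I+\Xi^*\Xi)$ is the sum of the squared moduli of all minors of $\Xi$, so it does not increase on passing to a submatrix. With (17), the two possible next volumes therefore satisfy

$$\log\frac{V_{n+1,i}V'_{n+1,i}}{V_{n,i}^2}\ge b^2\log\frac{i|y-y'|}{2b}+\log\frac{V_{n,i+b}V_{n,i-b}}{V_{n,i}^2}. \tag{18}$$

*Step 2: the limiting profile.* Fix the past and write $\ell(k,l)=\log L_n(l,l)$ for degree $k$. Identify a row vector $\mathbf q$ with the polynomial $\sum_l\mathbf q_ly^l$. Then $\mathbf qE_n^{-1}$ lists the coefficients of $\mathbf q(S^{-n}(y-P_n))$, divided by the $c_l$.

Let $\mathbf q$ be row $l$ of $G_n$. On the axis, $|\mathbf qE_n^{-1}|=1$. At $\zeta$, the polynomial $\mathbf q$ has degree $l$ and leading coefficient $e^{\ell(k,l)}$. Multiply it by the corresponding polynomial for $(k',l')$ to obtain $\mathbf q''$.

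The weights satisfy $c^{(k+k')}_{a+a'}\ge c^{(k)}_ac^{(k')}_{a'}$. By Young's convolution inequality, in degree $k+k'$ we have $|\mathbf q''G_n^{-1}|\le\sqrt{\min\{k,k'\}+1}$ on the axis, and hence at $\zeta$. Entry $l+l'$ at $\zeta$ gives

$$\ell(k+k',l+l')\ge\ell(k,l)+\ell(k',l')-\tfrac12\log(\min\{k,k'\}+1).$$

Thus $\ell(k,l)-\frac12\log(2k+2)$ is superadditive.

Next let $\mathcal N=\frac{dU}{dy}(0)$. On the axis, $|G_n\mathcal NG_n^{-1}|=|Q\mathcal NQ^{-1}|\le k\kappa$. The subdiagonal entries at $\zeta$ give

$$\ell(k,l)-\ell(k,l-1)\le\log(k\kappa/l). \tag{19}$$

So $\ell(k,l)/k$ is bounded above by (6) and (19), and below by superadditivity.

We now use Fekete's lemma in the form familiar from Chebyshev constants [21], [22]: a superadditive function of $(k,l)$, $0\le l\le k$, of at most linear growth converges after division by $k$, as $k\to\infty$ and $l/k\to\tau\in(0,1)$, to a concave function of $\tau$. Call the limit $\varphi_n(\tau)$. By dominated convergence, $k^{-2}\log V_{n,\lfloor\tau k\rfloor}\to\int_0^\tau\varphi_n$. Define

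$$\psi_n(\tau)=\int_0^\tau\varphi_n-\tau\int_0^1\varphi_n-\frac{\tau(1-\tau)}2\log\bar\rho .$$

Then $\psi_n(0)=\psi_n(1)=0$, and $\psi_n''$ is integrable and nonincreasing. By (17) and the constancy of $\det L_n$, we have $\psi_{n+1}\ge\psi_n$. By (6) and (19),

$$\psi_n'(0^+)\le0,\qquad \psi_n''(\tau)\le\log(K\kappa/\tau). \tag{20}$$

*Step 3: a potential.* Let $N_n=\int_0^1(1+\psi_n'')_+\,d\tau$. Taylor's formula gives $\int_0^1(1-\tau)(1+\psi_n'')\,d\tau=\frac12-\psi_n'(0^+)$. Together with (20), this shows that $\frac12\le N_n\lesssim\Lambda$.

We also have $|\psi_n(\tau)|\le N_n\tau$. The upper bound follows from $\psi_n'\le N_n$. The lower bound follows from

$$\psi_n(\tau)=-\int_0^1\min\{\tau,\tau'\}\big(1-\max\{\tau,\tau'\}\big)\psi_n''(\tau')\,d\tau'.$$

By (20), we can take $\tau_0=c/\Lambda$, with a small absolute constant $c$, so that $\int_0^{7\tau_0/6}(1+\psi_n'')_+\le\frac14$. Put

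$$\Psi_n=\int_{\tau_0}^1\frac{\psi_n(\tau)}{\tau^2}\,d\tau,\qquad \Lambda_1=\log(1/\tau_0)\lesssim\log(2\Lambda).$$

The sequence $\Psi_n$ is nondecreasing, and $|\Psi_n|\le N_n\Lambda_1\lesssim\Lambda\Lambda_1$.

Let $\eta=|y-y'|/\bar\rho\le1$. In (18), take $i/k\to\tau<6/7$ and $b/k\to\tau\eta/6$. Since $\log3>1$ and $\psi_n''$ is nonincreasing, the increments of $\psi_n(\tau)$ caused by $y$ and $y'$ have sum at least

$$\frac{\tau^2\eta^2}{36}\big(1+\psi_n''(7\tau/6)\big)_+ .$$

Write $I(y)\ge0$ for the increment of $\Psi_n$ when the next value is $y$. Integration over $[\tau_0,6/7]$ yields

$$I(y)+I(y')\ge\frac{N_n|y-y'|^2}{84\,\bar\rho^2}.$$

*Step 4: the predictor.* The compact real intervals with centers $y$ and radii $\bar\rho\sqrt{84I(y)/N_n}$ meet pairwise, so they have a common point. Predict such a point, projected onto the closed convex hull of the possible next values. Then

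$$|\hat y_n-y_n|^2\lesssim\rho^2\min\Big\{1,\frac{\Lambda_1(\Psi_{n+1}-\Psi_n)}{\Lambda_1+|\Psi_n|}\Big\}.$$

Divide the range of $\Psi$ into $O(\log(2\Lambda))$ intervals, on each of which $\Lambda_1+|\Psi|$ varies by a factor of at most two. Steps that stay in one interval contribute $O(\rho^2\Lambda_1)$ in total, and the step that leaves it contributes $O(\rho^2)$. Hence $M^2\lesssim\rho^2\log^2(2\Lambda)$, and (16) completes the proof. ∎

## IV. Example

Let $\mathcal O_B$ consist of all bands whose positive-frequency part has total length at most $B$. No finite list of bands, each omitting a set of positive measure, covers this family. Indeed, small pieces of the omitted sets form a member of $\mathcal O_B$ that lies in none of them.

The union of two members has measure at most $4B$. Since the Poisson density decreases away from its peak, every plant in Theorem 1 satisfies

$$\beta\ge\min_{\zeta\in Z}\frac2\pi\arctan\frac{\operatorname{Re}\zeta}{2B}>0 .$$

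Thus, for every finite $B$, the optimal excess cost tends to zero as the dominance degree tends to one.

For an explicit answer, take the unstable plant $\dot x=ax+d+u$, $z=u$, with $a>0$. Here $J=0$, $H(\theta)=2ae^{-a\theta}$ and $Z=\{a\}$. The worst pair of bands fills $[-2B,2B]$. Theorem 1 gives the following exponents for the optimal worst-case value of $\|z\|^2/\|d\|^2$.

| Band | Controller | Exponent of $\varepsilon$ | Value at $B=a$ |
|---|---|---|---|
| Known, worst in $\mathcal O_B$ | Any causal | $\frac2\pi\arctan\frac aB$ | $0.5$ |
| Unknown, in $\mathcal O_B$ | Any causal | $\frac2\pi\arctan\frac a{2B}$ | $\approx0.295$ |
| Unknown, in $\mathcal O_B$ | LTI | $0$ | $0$ |

For the last row, note that the class contains signals concentrated near any frequency. The worst-case ratio of an LTI controller on this class therefore equals its ratio over all signals. That ratio is bounded below by statement (1) with $\mathcal W=\{1\}$.

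Up to logarithmic factors, an arbitrarily scattered band is thus exactly as hard for this plant as a known low-frequency band of twice the width. This is a causal counterpart of the doubled Landau rate in blind sampling [14].

## V. Conclusion

For known regular linear plants with causally measured disturbances, the Bode–Poisson integrals of pairs determine which families of scalar frequency weights one causal controller can meet. The characterization loses a power of $\log\kappa$ in general and a factor $\log\log\kappa$ for the unit-delay loop, and it gives the exact attenuation exponent of every family of bands. We have not shown that these logarithmic losses are necessary. Matrix-valued weights, finite-dimensional realizations, and the time-localized objective of [6] are not treated here.
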